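# Approximation Bounds for Norm Minimization with Many Concave and a Fixed Number of Indefinite Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the squared norm of a real or complex vector under $m$ concave homogeneous quadratic constraints and $k$ further homogeneous quadratic constraints of arbitrary signature. For $k\le1$, semidefinite programming (SDP) relaxation is known to achieve a ratio of $O(m^2)$ over the reals and $O(m)$ over the complex numbers. For general $k$ its ratio is unbounded, even in dimension two. We show that both guarantees can nevertheless be attained for every fixed $k$. Given a feasible instance with rational data, a randomized polynomial-time algorithm finds, with probability at least $1/2$, an exactly feasible rational vector whose value is within a factor $O(m^2)$, respectively $O(m)$, of the optimum. The hidden constant and the exponent of the running time are polynomial in $k$. No assumption on conditioning is made. The proof rests on a structure theorem for quadratic maps: every vector lies in an ellipsoid, taken from a family with few parameters, on which randomization can preserve the value of the map exactly while retaining Gaussian small-ball estimates.

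## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and put $\beta:=\dim_{\mathbb R}\mathbb F$. This paper concerns the quadratic program (QP)

$$
\begin{array}{rll}
v_{\rm qp}:=\min & \|z\|^2&\\
\text{s.t.}& z^HH_iz\ge1,& i=1,\dots,m,\\
& z^HA_jz\ge1,& j=1,\dots,k,\\
& z\in\mathbb F^n.
\end{array}\tag{1}
$$

Here $m\ge1$ and $H_i=\sum_{\ell\in\mathcal I_i}h_\ell h_\ell^H$, where the nonempty sets $\mathcal I_1,\dots,\mathcal I_m$ partition $\{1,\dots,M\}$. The $A_j$ are arbitrary Hermitian matrices. In statements about algorithms, the data have rational real and imaginary parts, and $L$ is their total bit length.

For $k=0$, problem (1) is the multicast beamforming problem. Luo, Sidiropoulos, Tseng and Zhang [14] proved that its SDP relaxation has ratio $O(m^{2/\beta})$ and that this order is attained. Indefinite constraints appear as soon as some receivers are subject to interference. For instance, a transmitter that serves $k$ data receivers and $m$ energy-harvesting receivers faces $k$ indefinite signal-to-interference-plus-noise constraints and $m$ concave constraints on received power; see [18] for this setting.

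The paper [14] closes by asking whether its analysis extends to general homogeneous constraints, and gives evidence that it does not. Its example, written for both fields, is

$$
\min\big\{\|z\|^2:\ |z_2|^2\ge1,\ \ |z_1|^2\pm T\,\mathrm{Re}(\bar z_1z_2)\ge1,\ \ |z_1|^2\pm T\,\mathrm{Im}(\bar z_1z_2)\ge1\big\},
$$

where the last pair of constraints is omitted over $\mathbb R$. Feasibility forces $|z_1|\ge T/\sqrt2$, whereas the identity matrix is feasible for the relaxation and has value 2. He, Luo, Nie and Zhang [12] later obtained the ratio $O(m^{2/\beta})$ for $k=1$. By this example, the relaxation can go no further over the reals. Heuristics such as [15] handle more indefinite constraints, but carry no approximation guarantee.

A different line of work, due to Barvinok [2], Grigoriev and Pasechnik [10], and Bienstock [5], solves quadratic systems and programs in polynomial time when the *total* number of constraints is fixed. Applied to (1), these methods have $m$ in the exponent of the running time. We know of no earlier polynomial-time algorithm with a data-independent ratio that allows unbounded $m$ and every fixed $k$.

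We give such an algorithm. If (1) is feasible, then in time $L^{\mathrm{poly}(k)}$ it finds, with probability at least $1/2$, a feasible rational $z$ with

$$
\|z\|^2\le C\,(k+1)^{17}\,m^{2/\beta}\,v_{\rm qp},
$$

where $C$ is an absolute constant (Theorem 3). Thus the example above exhibits a limitation of the standard relaxation, which other algorithms can avoid. The result follows from Theorem 2, in which the $k$ constraints are strict inequalities with arbitrary right-hand sides and are met with no loss at all. Section 2 explains why the exponent of the running time should be expected to grow with $k$.

The difficulty is that the indefinite constraints may confine $z$ to a disconnected and exponentially thin set, and a Gaussian sample has no reason to land in it. We proceed in three steps.

In Section 3 we decompose an unknown solution into pieces that are orthogonal for all the forms $A_j$ at once. Every piece but the last comes from a family with $\mathrm{poly}(k)$ parameters. The existence of this decomposition is a topological fact. It is exact, and so no condition number enters the analysis.

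In Section 4 we trade part of these pieces for Gaussian noise. The noise is spread out enough that we can condition on the $k$ forms taking prescribed values, at the cost of a factor 4 in each small-ball probability. This gives the structure theorem (Theorem 1).

In Section 5 we search the parameter space, using SDP for the $m$ concave constraints and real algebraic geometry in $\mathrm{poly}(k)$ variables for the rest.

Several ingredients come from earlier work. Parametrizing points by multipliers is the basic device of [2, 10]. The Fourier estimate in Lemma 5 follows the method by which Barvinok and Rudelson [3] prove solvability of quadratic systems. Fixing a few quantities before rounding is in the spirit of [1]. The use of an SDP solution in Lemma 6 follows [14] and its multi-sample version [17].

## 2 Hardness of feasibility

An algorithm with any finite ratio must decide whether (1) is feasible. The following simple reduction shows what this costs. It is included only to explain the form of our running time.

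**Proposition 1** *Over either field, and already for $m=1$, deciding the feasibility of* (1) *is NP-hard, and it is W[1]-hard with parameter $k$.*

**Proof.** We are given $r$ lists of integers $(a_{sl})_l$, $s=1,\dots,r$, and an integer $b$, and we ask whether $b$ is a sum of one entry from each list. With lists $\{0,a_s\}$ this is the subset sum problem. With parameter $r$ it is the list form of sized subset sum, which is W[1]-hard [8].

Take scalar variables $x,t_s$ and vector variables $y_s$, and consider the Hermitian forms

$$
E_{s0}=\|y_s\|^2-|x|^2,\qquad E_{s1}=\sum_la_{sl}|y_{sl}|^2-\mathrm{Re}(\bar xt_s),\qquad E_{s2}=\sum_la_{sl}^2|y_{sl}|^2-|t_s|^2,
$$

$$
E_{s3}=\mathrm{Im}(\bar xt_s),\qquad E_0=\sum_s\mathrm{Re}(\bar xt_s)-b|x|^2 .
$$

Let $a:=\max\{1,\max|a_{sl}|\}$ and $\epsilon:=(10ar)^{-2}$. Impose $|x|^2\ge1$, and $\epsilon|x|^2\pm E\ge1$ for each of these forms $E$. Then $k=8r+2$. A valid selection gives a common zero of the forms with $x=1$, and a large multiple of it is feasible.

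Conversely, divide a feasible vector by $x$, so that $|E|<\epsilon$ for every $E$. Then $u_s:=\mathrm{Re}\,t_s$ satisfies $|u_s|\le2a$, and

$$
\sum_l(a_{sl}-u_s)^2|y_{sl}|^2=E_{s3}^2+E_{s2}-2u_sE_{s1}+u_s^2E_{s0}\le10a^2\epsilon .
$$

Since $\|y_s\|^2\ge1/2$, some entry of list $s$ is within $1/(2r)$ of $u_s$. The sum of these entries is an integer within $1/2+\epsilon$ of $b$, so it equals $b$. ■

## 3 Decomposition under a quadratic map

In this section and the next, $A_1,\dots,A_K$ are Hermitian, $K\ge2$, and $A_K=I$. Write

$$
\Phi(x,y):=(x^HA_jy)_{j=1}^K,\qquad Q(x):=\Phi(x,x)\in\mathbb R^K,\qquad A(\zeta):=\sum_j\zeta_jA_j\quad(\zeta\in\mathbb F^K).
$$

We call $x$ and $y$ *conjugate* if $\Phi(x,y)=0$. This relation is symmetric, and it implies $Q(x+y)=Q(x)+Q(y)$. For $W\succeq0$, let $\mathcal E(W):=\{W^{1/2}x:\|x\|\le1\}$. The Moore–Penrose inverse of $T$ is $T^+$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

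### 3.1 Families with few parameters

A *scheme* of length $d$ is a fixed list of $d$ instructions acting on matrices with at most $n$ rows and columns. Its input $y$ always includes $A_1,\dots,A_K$. Each instruction does one of the following:

- introduces a free scalar in $\mathbb F$, or a vector $e(t):=(1,t,\dots,t^{n-1})^T$ with $t$ free;
- forms a sum, product, scalar multiple or Hermitian transpose of available objects;
- forms $(I+T^HT)^{-1}$ from an available matrix $T$.

Some of the results are designated as the output. We collect the real and imaginary parts of the free scalars in a vector $\lambda$, and denote the output by $\Psi(y,\lambda)$. This map is defined and continuous everywhere.

The scheme *reaches* $y'$ from $y$ if $y'$ lies in the closure of the set of values $\Psi(y,\lambda)$ as $\lambda$ varies. Below, "reachable" means reached by a scheme of length $K^{O(1)}$ that depends only on $K$ and $n$. Subspaces are represented by their orthogonal projectors. We use three facts.

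**(R1)** If one scheme reaches $y'$ from $y$ and another reaches $y''$ from $(y,y')$, then their concatenation reaches $(y',y'')$ from $y$. To see this, first fix parameters of the second scheme that approximate $y''$, and then use its continuity in $y'$.

**(R2)** $T^+$ is reachable from $T$, since $T^+=\lim_{s\to\infty}s^2(I+s^2T^HT)^{-1}T^H$.

**(R3)** For rational input of bit length $L$, the entries of $\Psi(y,\cdot)$ are rational functions of at most $2d$ real variables, with positive denominators. By Cramer's rule, each instruction multiplies the degree by $O(n)$. Hence the degrees and the bit lengths of the coefficients are $L^{O(d)}$, and the functions can be written out in time $L^{\mathrm{poly}(d)}$.

### 3.2 A splitting lemma

Orthogonal projection splits a vector into two parts that are orthogonal for one form. The next lemma achieves this for $K$ forms, with one of the parts drawn from a small family.

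**Lemma 1** *Let $V\subseteq\mathbb F^n$ be a subspace with projector $\Pi$, let $x\in\mathbb F^n$, and put $a:=(I-\Pi)x$. Then $x=p+v$, where $v\in V$, the vectors $p$ and $v$ are conjugate, and $p$ is reachable from $(\Pi,a)$.*

**Proof.** For $\zeta\in\mathbb F^K$ such that $\Pi A(\zeta)\Pi$ is invertible on $V$, put

$$
p(\zeta):=a-(\Pi A(\zeta)\Pi)^+A(\zeta)a .
$$

This is the unique $p\in a+V$ with $\Pi A(\zeta)p=0$. By (R1) and (R2), every limit of such points is reachable. So it suffices to find a limit $p$ with $\Phi(x-p,p)=0$. If $a=0$, take $p=0$. Assume that $a\ne0$, and let $U:=\mathbb Fa\oplus V$.

Since $A_K=I$, the admissible $\zeta$ form a nonempty Zariski open set. Thus $[\zeta]\mapsto[p(\zeta)]$ is a rational map from $P:=\mathbb{FP}^{K-1}$ to the projective space $\mathbb P(U)$.

We use Hironaka's theorem [13] on the elimination of indeterminacies. It provides a smooth irreducible projective variety over $\mathbb F$, a birational morphism $\pi$ from it to $P$, and a morphism $\chi$ from it to $\mathbb P(U)$, such that $\chi=[p\circ\pi]$ on a nonempty Zariski open subset. Let $X$ be the compact manifold of $\mathbb F$-points of this variety. By smoothness, the open subset is dense in $X$ in the ordinary topology. Since $\pi$ is birational, $\pi:X\to P$ has degree 1 modulo 2. Hence $\pi^*$ is injective on the top cohomology of $P$ with $\mathbb Z/2$ coefficients.

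Let $E\to P$ be the vector bundle whose fiber at $[\zeta]$ is $\{s\in\mathbb F^K:\sum_j\zeta_js_j=0\}$. Its real rank is $\beta(K-1)=\dim P$. The cohomology ring of $P$ is $(\mathbb Z/2)[t]/(t^K)$, with $\deg t=\beta$. The sum of $E$ and the dual of the tautological line bundle is trivial. So the total Stiefel–Whitney class of $E$ is

$$
(1+t)^{-1}=1+t+\dots+t^{K-1}.
$$

The top class of $\pi^*E$ is therefore nonzero, and every continuous section of $\pi^*E$ has a zero [16].

Let $\kappa:U\to\mathbb F$ be the linear functional with $\kappa(a)=1$ and $\kappa(V)=0$. At a point of $X$ where $\chi=[y]$, define

$$
s:=\Phi\big(\kappa(y)x-y,\;y\big)/\|y\|^2 .
$$

This does not depend on the representative $y$, and it is continuous on $X$. On the dense open subset we may take $y=p(\zeta)$. There $\kappa(y)=1$ and $x-y\in V$, so

$$
\sum_j\zeta_js_j=(x-y)^HA(\zeta)y/\|y\|^2=0 .
$$

By continuity, $s$ is a section of $\pi^*E$, and so it vanishes somewhere.

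At a zero we have $\kappa(y)\ne0$, because $\kappa(y)=0$ would give $s_K=-1$. Put $p:=y/\kappa(y)\in a+V$. Then $\Phi(x-p,p)=0$, and by density $p$ is a limit of points $p(\zeta)$. ■

### 3.3 The cone of values

For a subspace $V$, let $\mathcal C(V)$ be the set of finite sums of vectors $Q(x)$ with $x\in V$. This convex cone is closed and pointed, because its section by the hyperplane $q_K=1$ is the compact set $\mathrm{conv}\{Q(x):x\in V,\ \|x\|=1\}$. Part (a) below is an instance of facial reduction [7].

**Lemma 2**

(a) *For every face $F$ of $\mathcal C(V)$, the set $V_F:=\{x\in V:Q(x)\in F\}$ is a subspace reachable from $V$, and $F=\mathcal C(V_F)$.*

(b) *Every $q\in\mathcal C(V)$ equals $\sum_{l=1}^KQ(x_l)$ for some vectors $x_l\in V$ reachable from $V$.*

**Proof.** (a) A proper face lies in a proper exposed face $F'=\{q\in\mathcal C(V):\omega\cdot q=0\}$, where $\omega\in\mathbb R^K$ is nonnegative on $\mathcal C(V)$. If $\Pi$ is the projector onto $V$, then $T:=\Pi A(\omega)\Pi\succeq0$. So $V_{F'}=V\cap\ker T$, its projector is $\Pi-TT^+$, and $F'=\mathcal C(V_{F'})$. We replace $V$ by $V_{F'}$ and repeat. The dimension of the cone drops each time, so $K$ rounds suffice. In unused rounds we take $\omega=0$.

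(b) By Carathéodory's theorem, $q$ is a sum of at most $K$ points on extreme rays. If $F$ is an extreme ray, then $Q(x)$ generates $F$ for every nonzero $x\in V_F$. The vectors $e(t)$ span $\mathbb F^n$, so one of them has a nonzero projection onto $V_F$. We take a suitable multiple of this projection, and pad the list with zero vectors. ■

For $q\in\mathcal C(V)$, define a compact set and a seminorm on $\mathbb R^K$ by

$$
J(V,q):=\mathcal C(V)\cap(q-\mathcal C(V)),\qquad N_{V,q}(\omega):=\max_{a\in J(V,q)}|\omega\cdot a| .
$$

The next lemma gives a short list of vectors on which the forms are at least of the order of this seminorm, and an ellipsoid on which they are at most of this order.

**Lemma 3** *Let $q\in\mathcal C(V)$ and $N:=N_{V,q}$. There exist the following objects, all reachable from $V$.*

(a) *Vectors $x_1,\dots,x_{2K^2}\in V$ with $\sum_lQ(x_l)=q$ and $\sum_l|\omega\cdot Q(x_l)|\ge N(\omega)/K$ for all $\omega\in\mathbb R^K$.*

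(b) *A matrix $W_0\succeq0$ such that $\mathcal E(W_0)\subseteq V$ contains every $v\in V$ with $Q(v)=q$, and $|\omega\cdot Q(x)|\le KN(\omega)$ for all $x\in\mathcal E(W_0)$ and $\omega\in\mathbb R^K$.*

**Proof.** (a) Among the bases of $\mathrm{span}\,J(V,q)$ contained in $J(V,q)$, choose one of maximal volume, as in Auerbach's lemma. Pad it with zeros to obtain $a_1,\dots,a_K$. By Cramer's rule, every point of $J(V,q)$ is a combination of the $a_j$ with coefficients in $[-1,1]$. Hence $N(\omega)\le\sum_j|\omega\cdot a_j|$. Now apply Lemma 2(b) to each of the $2K$ points $a_j/K$ and $(q-a_j)/K$.

(b) If $q=0$, take $W_0=0$. Otherwise let $F$ be the face that has $q$ in its relative interior. Let $\Omega$ be the set of linear functionals on $\mathrm{span}\,F$ that are nonnegative on $F$ and equal 1 at $q$. It is compact and convex, has dimension $r\le K-1$, and contains the functional $a\mapsto a_K/q_K$.

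Let $\bar\omega$ be the centroid of $\Omega$. If $r\ge1$, the Minkowski–Radon inequality [6] states that $\bar\omega+(\bar\omega-\omega)/r\in\Omega$ for all $\omega\in\Omega$. Consequently,

$$
\omega\le K\bar\omega\ \text{ on }F\qquad\forall\,\omega\in\Omega. \tag{2}
$$

This is also true if $r=0$.

Extend $\bar\omega$ to $\mathbb R^K$. By (2), applied to $a\mapsto a_K/q_K$, the matrix $A(\bar\omega)$ is positive definite on $V_F$. Let $\Pi_F$ be the projector onto $V_F$, and put $W_0:=(\Pi_FA(\bar\omega)\Pi_F)^+$. Then

$$
\mathcal E(W_0)=\{x\in V_F:\bar\omega\cdot Q(x)\le1\},
$$

and this set contains every $v\in V$ with $Q(v)=q$. For $x\in\mathcal E(W_0)$, (2) gives $\omega\cdot(q-Q(x)/K)\ge0$ for all $\omega\in\Omega$. Since $\Omega$ generates the dual cone of $F$, we get $q-Q(x)/K\in F$. Thus $Q(x)/K\in J(V,q)$. ■

### 3.4 The decomposition

Fix $z^*\in\mathbb F^n$. Let $R:=C_0K^6$, where $C_0\ge8$ is an absolute integer constant chosen in Section 4. Start with $V_0:=\mathbb F^n$ and $v_0:=z^*$, and write $q_t:=Q(v_t)$ and $N_t:=N_{V_t,q_t}$. Stage $t=1,\dots,R$ consists of the following steps.

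1. Apply Lemma 3(a) to $(V_{t-1},q_{t-1})$, obtaining vectors $x_{tl}\in V_{t-1}$.
2. Let $V_t'$ consist of the vectors of $V_{t-1}$ that are conjugate to every $x_{tl}$.
3. Apply Lemma 1 to write $v_{t-1}=p_t+v_t$, with $v_t\in V_t'$ conjugate to $p_t$.
4. Let $V_t$ consist of the vectors of $V_t'$ that are conjugate to $p_t$.

Note that $v_t\in V_t$ and $p_t\in V_{t-1}$. After stage $R$, let $W_0$ be given by Lemma 3(b) for $(V_R,q_R)$.

The procedure uses $z^*$, but it extracts only $K^{O(1)}$ scalars from it. Indeed, let $\Pi_{t-1}$ be the projector onto $V_{t-1}$. Put $y_{jl}:=\Pi_{t-1}A_jx_{tl}$ and $T:=\sum_{j,l}y_{jl}y_{jl}^H$. The projector onto $V_t'$ is $\Pi_{t-1}-TT^+$, and the projector onto $V_t$ is obtained in the same way. The vector $a$ needed in Lemma 1 is $TT^+v_{t-1}$. It is a linear combination of the $2K^3$ vectors $y_{jl}$, and we treat its coefficients as free scalars. By (R1),

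$$
\big((x_{tl})_{t,l},\ (p_t)_t,\ W_0\big)\ \text{ is reachable from }A_1,\dots,A_K, \tag{3}
$$

through a scheme that does not depend on $z^*$.

The vectors $p_t,x_{tl}$ of stage $t$ lie in $V_{t-1}$ and are conjugate to all of $V_t$. So vectors of different stages are conjugate, and all of them are conjugate to $V_R$. In particular,

$$
q_{s-1}=\sum_{t\ge s}Q(p_t)+q_R\qquad(1\le s\le R). \tag{4}
$$

It follows that $J(V_t,q_t)\subseteq J(V_{t-1},q_{t-1})$, and that every subsum of $Q(p_s),\dots,Q(p_R)$ belongs to $J(V_{s-1},q_{s-1})$. Separating positive and negative terms, we obtain

$$
N_0\ge N_1\ge\dots\ge N_R,\qquad\sum_{t\ge s}|\omega\cdot Q(p_t)|\le2N_{s-1}(\omega). \tag{5}
$$

## 4 Randomization with exact quadratic constraints

The stages may live on very different scales, and the scales may differ from one form to another. Our first lemma weights the stages so that none of them dominates in any direction. Its proof is the determinant argument familiar from Forster's theorem [9].

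**Lemma 4** *For any positive semidefinite matrices $G_1,\dots,G_R\in\mathbb R^{K\times K}$, there are $\alpha_t\ge0$ with $\sum_t\alpha_t=1$ such that*

$$
\alpha_t^2G_t\preceq\frac KR\sum_s\alpha_s^2G_s\qquad\forall\,t .
$$

**Proof.** Suppose first that every $G_t\succ0$. The function $\prod_ta_t^{K/R}/\det(\sum_ta_tG_t)$ is homogeneous of degree zero, continuous on the unit simplex, and zero exactly on its boundary. At a maximizer, therefore, all its partial derivatives vanish. With $G:=\sum_sa_sG_s$, this says that $a_t\mathrm{Tr}(G^{-1}G_t)=K/R$, which implies $a_tG_t\preceq(K/R)G$. Take $\alpha_t$ proportional to $\sqrt{a_t}$. In general, apply this to $G_t+\epsilon I$, and pass to a convergent subsequence as $\epsilon\to0$. ■

The second lemma says that conditioning on well-spread quadratic equations cannot concentrate any two-dimensional marginal.

**Lemma 5** *There is an absolute constant $c>0$ with the following property. Let $g$ be a standard real Gaussian vector, and let $P$ be a quadratic polynomial map into $\mathbb R^K$, written as*

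$$
\omega\cdot P(g)=g^TB(\omega)g-\mathrm{Tr}\,B(\omega)+b(\omega)^Tg+\mu(\omega),
$$

*with $B(\omega)$ symmetric. Put $\eta:=cK^{-3/2}$, and suppose that*

$$
\max\{\|B(\omega)\|,\ \|b(\omega)\|,\ |\mu(\omega)|\}\le\eta\,\|B(\omega)\|_F\qquad\forall\,\omega\in\mathbb R^K. \tag{6}
$$

*Then there is a probability measure $\nu$ on $\{P=0\}$ such that $\nu(Tg\in O)\le4\,\mathrm{Prob}(Tg\in O)$ for every linear map $T$ into $\mathbb R^2$ and every open set $O\subseteq\mathbb R^2$.*

**Proof.** By (6), $B(\omega)=0$ implies $\omega\cdot P\equiv0$. We discard these directions and change coordinates, which leaves $\{P=0\}$ unchanged. So we may assume that $P$ maps into $\mathbb R^r$ with $r\le K$, and that $2\|B(\omega)\|_F^2=\|\omega\|^2$. The case $r=0$ is trivial. The three quantities on the left of (6) are now at most $\eta\|\omega\|$.

Let $\lambda_j$ be the eigenvalues of $B(\omega)$, and let $b_j$ be the coordinates of $b(\omega)$ in an orthonormal eigenbasis. The characteristic function of $P(g)$ is

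$$
\varphi(\omega)=e^{\mathbf i\mu}\prod_j\frac{e^{-\mathbf i\lambda_j}}{\sqrt{1-2\mathbf i\lambda_j}}\exp\Big(-\frac{b_j^2}{2(1-2\mathbf i\lambda_j)}\Big). \tag{7}
$$

Whatever $b$ and $\mu$ are, its modulus is at most $\prod_j(1+4\lambda_j^2)^{-1/4}$. We have $4\lambda_j^2\le4\eta^2\|\omega\|^2$ and $\sum_j4\lambda_j^2=2\|\omega\|^2$. Concavity of the logarithm gives

$$
\prod_j(1+4\lambda_j^2)^{-1/4}\le(1+4\eta^2\|\omega\|^2)^{-1/(8\eta^2)}. \tag{8}
$$

Put $s:=1/(8\eta^2)-1$ and $\psi(\omega):=(1+4\eta^2\|\omega\|^2)^{-s}$. Then $\psi$ dominates both $|\varphi|$ and $e^{-\|\omega\|^2/2}$. For $l=0,\dots,3$ and $a=(r+l)/2$, polar coordinates give

$$
\frac{\int\|\omega\|^l\psi(\omega)\,d\omega}{\int\|\omega\|^le^{-\|\omega\|^2/2}\,d\omega}=\frac{(s+1)^a\,\Gamma(s-a)}{\Gamma(s)}=1+O(K^2\eta^2)\le2, \tag{9}
$$

provided that $c$ is small.

Taylor's theorem gives $|-\tfrac12\log(1-2\mathbf i\lambda)-\mathbf i\lambda+\lambda^2|\le\tfrac43|\lambda|^3$ for real $\lambda$. Combining this with (7) and the inequality $|e^x-e^y|\le|x-y|\max\{|e^x|,|e^y|\}$, we obtain

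$$
\big|\varphi(\omega)-e^{-\|\omega\|^2/2}\big|\le\big(\eta\|\omega\|+\eta^2\|\omega\|^2+\eta\|\omega\|^3\big)\psi(\omega).
$$

By (9), the integral of the right side is $O(\eta K^{3/2})(2\pi)^{r/2}=O(c)(2\pi)^{r/2}$. For small $c$, Fourier inversion shows that $P(g)$ has a continuous density whose value at 0 exceeds $\frac12(2\pi)^{-r/2}$.

Now condition on $Tg$. The remaining randomness is a standard Gaussian vector on $\ker T$. The quadratic part of $\omega\cdot P$ becomes the compression of $B(\omega)$ to $\ker T$, which differs from $B(\omega)$ by a matrix of rank at most 4. Its $j$th singular value is thus at least the $(j+4)$th singular value of $B(\omega)$. So the product in (8) increases by a factor of at most $1+4\eta^2\|\omega\|^2$, and the conditional characteristic function is bounded in modulus by $\psi$. By (9), the conditional density of $P(g)$ is everywhere at most $2(2\pi)^{-r/2}$.

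Let $\nu_\epsilon$ be the law of $g$ given $\|P(g)\|\le\epsilon$. For small $\epsilon$, the two density bounds give $\nu_\epsilon(Tg\in O)\le4\,\mathrm{Prob}(Tg\in O)$ for all $T$ and $O$. Applied to the coordinates of $g$, this shows that the measures $\nu_\epsilon$ are tight. Any weak limit as $\epsilon\to0$ is carried by $\{P=0\}$, and it satisfies the same inequality on open sets. ■

We also need an elementary estimate. If $y\in\mathbb F$ is a constant plus a centered real (for $\mathbb R$) or circular (for $\mathbb C$) Gaussian variable, and $E|y|^2=1$, then

$$
\mathrm{Prob}(|y|<\delta)\le(4\delta)^\beta\qquad\forall\,\delta>0. \tag{10}
$$

Indeed, either the variance or $|Ey|^2$ is at least $1/2$. In both cases the density of $y$ is at most 1 on $\{|y|\le1/4\}$. For $\delta>1/4$ the bound is trivial.

We can now prove the structure theorem.

**Theorem 1** *Let $A_1,\dots,A_K$ be Hermitian, with $K\ge2$ and $A_K=I$. There are a number $\Lambda=O(K^{17/2})$ and a single scheme of length $K^{O(1)}$ with the following property. For every $z^*\in\mathbb F^n$, the scheme reaches from $A_1,\dots,A_K$ a matrix $U$ with $O(K^8)$ columns and a matrix $W\succeq0$ such that:*

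(a) *$z^*\in\mathcal E(W)$;*

(b) *for any $\xi_1,\dots,\xi_4\in\mathcal E(W)$, there is a probability measure $\nu$ on*

$$
\{z\in\mathrm{range}\,U+\mathrm{span}\{\xi_1,\dots,\xi_4\}:\ Q(z)=Q(z^*)\}
$$

*that satisfies*

$$
\nu\Big(|h^Hz|<\delta\max_a|h^H\xi_a|\Big)\le(\Lambda\delta)^\beta\qquad\forall\,h\in\mathbb F^n,\ \delta>0. \tag{11}
$$

**Proof.** Decompose $z^*$ as in Subsection 3.4. Let the columns of $U$ be all the vectors $x_{tl}$ and $p_t$, and put

$$
u:=\sum_tp_t,\qquad W:=2(W_0+uu^H).
$$

By (3), $(U,W)$ is reachable. We have

$$
\mathcal E(W)=\{\sqrt2\,(W_0^{1/2}x+su):\ \|x\|^2+|s|^2\le1\}.
$$

Since $z^*=u+v_R$ and $v_R\in\mathcal E(W_0)$, this proves (a). For (b), write $\xi_a=\sqrt2(\xi_a'+c_au)$ with $\xi_a'\in\mathcal E(W_0)$ and $|c_a|\le1$. Let $\Xi$ be the matrix with columns $\xi_1',\dots,\xi_4'$.

*Weights.* Let $D_t(\omega):=(x_{tl}^HA(\omega)x_{tl'})_{l,l'}$. Choose $\alpha$ by Lemma 4 for the quadratic forms $\omega\mapsto\|D_t(\omega)\|_F^2$, and let $X$ be the matrix with columns $\sqrt{\alpha_t}\,x_{tl}$. Since different stages are conjugate, $D(\omega):=X^HA(\omega)X$ is block diagonal with blocks $\alpha_tD_t(\omega)$. With $\rho:=\|D(\omega)\|_F$ and $\theta:=\sqrt{K/R}$, we get

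$$
\|D(\omega)\|\le\theta\rho,\qquad\mathrm{Tr}\,D(\omega)=\sum_t\alpha_t\,\omega\cdot q_{t-1}. \tag{12}
$$

Lemma 3(a), applied to the diagonal of $D_t$, gives $N_{t-1}(\omega)\le\sqrt2K^2\|D_t(\omega)\|_F$. Hence, by (5) and the Cauchy–Schwarz inequality,

$$
N_R(\omega)\le\bar N:=\sum_t\alpha_tN_{t-1}(\omega)\le K^2\sqrt{2R}\,\rho .
$$

Set $\epsilon:=1/(6K^{5/2}R)$. Then

$$
4K\epsilon\bar N\le\theta\rho. \tag{13}
$$

*The center.* Put $s_t:=\alpha_1+\dots+\alpha_t$, and define

$$
w:=\sum_t\sqrt{1-s_t}\;p_t,\qquad f:=u-w .
$$

By (4), $\sum_t\alpha_tq_{t-1}=\sum_ts_tQ(p_t)+q_R$. Therefore

$$
Q(w)+\sum_t\alpha_tq_{t-1}=Q(z^*). \tag{14}
$$

The coefficient of $p_t$ in $f$ lies in $[0,s_t]$. By conjugacy and (5),

$$
\max\{|f^HA(\omega)f|,\ |w^HA(\omega)f|\}\le\sum_ts_t|\omega\cdot Q(p_t)|=\sum_s\alpha_s\sum_{t\ge s}|\omega\cdot Q(p_t)|\le2\bar N. \tag{15}
$$

The matrix $\Xi$ maps unit vectors into $2\mathcal E(W_0)$, so Lemma 3(b) gives

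$$
\|\Xi^HA(\omega)\Xi\|\le4K\bar N. \tag{16}
$$

*The Gaussian vector.* Let $\Pi$ be the projector onto $\{g:\Phi(w,Xg)=\Phi(f,Xg)=0\}$. This subspace has codimension at most $2K$. Define

$$
z:=w+X\Pi g+\epsilon\,(g_0f+\Xi g'),
$$

where all entries of $(g,g_0,g')$ are independent standard Gaussian variables over $\mathbb F$. Then $z$ lies in the subspace named in (b). The vector $X\Pi g$ is conjugate to $w$ and $f$, and $\Xi g'\in V_R$ is conjugate to all three of them. Thus

$$
\omega\cdot Q(z)=\omega\cdot Q(w)+g^H\Pi D(\omega)\Pi g+\epsilon^2|g_0|^2f^HA(\omega)f+\epsilon^2g'^H\Xi^HA(\omega)\Xi g'+2\epsilon\,\mathrm{Re}\big(g_0\,w^HA(\omega)f\big).
$$

We check (6) for $P:=Q(z)-Q(z^*)$. The quadratic part is the direct sum of $\Pi D(\omega)\Pi$ and a $5\times5$ block. By (12), (13), (15) and (16), its operator norm is at most $\theta\rho$. The linear part has norm at most $4\epsilon\bar N\le\theta\rho$.

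By (12) and (14), the mean of $\omega\cdot P$ is the trace of the $5\times5$ block minus $\mathrm{Tr}(D(\omega)(I-\Pi))$. Its modulus is therefore at most $(2K+5)\theta\rho$. Moreover,

$$
\|\Pi D(\omega)\Pi\|_F^2\ge\rho^2-2\|D(\omega)(I-\Pi)\|_F^2\ge(1-4K\theta^2)\rho^2\ge\rho^2/2 .
$$

Passing to standard real Gaussian coordinates divides each eigenvalue by $\beta$ and repeats it $\beta$ times, and it does not increase the norm of the linear part. So $\|B(\omega)\|_F\ge\rho/2$, and the left side of (6) is at most

$$
2(2K+5)\theta\,\|B(\omega)\|_F\le9\,C_0^{-1/2}K^{-3/2}\|B(\omega)\|_F .
$$

Hence (6) holds once $C_0\ge81/c^2$. Let $\nu$ be the law of $z$ under the measure given by Lemma 5. It is carried by $\{Q(z)=Q(z^*)\}$.

*Small balls.* Before conditioning, $h^Hz$ is a constant plus a real or circular Gaussian variable. Since $\xi_a=\sqrt2(\xi_a'+c_aw+c_af)$, for each $a$ we have

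$$
E|h^Hz|^2\ge\epsilon^2\big(|h^Hw|^2+|h^Hf|^2+|h^H\xi_a'|^2\big)\ge\frac{\epsilon^2}6|h^H\xi_a|^2 .
$$

By (10) and Lemma 5, the left side of (11) is at most $4(4\sqrt6\,\delta/\epsilon)^\beta$. This proves (11) with $\Lambda:=40/\epsilon=240\,C_0K^{17/2}$. ■

The ellipsoid has to depend on $z^*$ itself. Knowing $Q(z^*)$ is not enough, as the following example shows.

**Example 1:** Let $Q(z)=(z_1^2,z_2^2,\|z\|^2)$ on $\mathbb R^2$. The points $\xi_1=(1,1)$ and $\xi_2=(1,-1)$ have the same image under $Q$. Every point with this image is orthogonal to $\xi_1$ or to $\xi_2$. So no measure on this level set satisfies (11) for both $h=\xi_1$ and $h=\xi_2$, and the ellipsoid attached to $\xi_1$ cannot contain $\xi_2$. The standard relaxation, which admits the average $\frac12(\xi_1\xi_1^T+\xi_2\xi_2^T)=I$, does not keep the two points apart.

## 5 Performance analysis of the algorithm

We use the following result of real algebraic geometry [4]. Given $s$ integer polynomials in $d$ variables, of degree at most $D$ and with coefficients of at most $B$ bits, one can list all their realizable sign vectors in time $(2sDB)^{\mathrm{poly}(d)}$. Within the same time bound, one can find a rational point at which they are all positive, if such a real point exists.

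Let $(U(\lambda),W(\lambda))$ be the output of the scheme of Theorem 1. Put $H:=[h_1,\dots,h_M]$ and $\tau:=10^{-6}M^{-3}$. Define $\hat\Gamma(\lambda)$ from $H^HW(\lambda)H$ by clipping the real and imaginary parts of each entry to $[-8M^4,8M^4]$ and rounding them down to multiples of $\tau$.

The matrix $\hat\Gamma(\lambda)$ is determined by the signs of $M^{O(1)}$ rational functions of $\lambda$. By (R3), all its possible values can be listed in time $L^{\mathrm{poly}(K)}$. For each value $\hat\Gamma$ on the list, we run the following randomization procedure.

1. Call $\ell$ *long* if $\mathrm{Re}\,\hat\Gamma_{\ell\ell}>4M^4$, and *short* otherwise. Let $H_{\rm s}$ consist of the short columns of $H$. Let $\mathcal S$ be the set of $i$ such that every $\ell\in\mathcal I_i$ is short.
2. Let $G$ be $4M\tau I$ plus the Hermitian part of the short principal submatrix of $\hat\Gamma$. Discard $\hat\Gamma$ unless $G\succeq M\tau I$.
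3. Find a feasible rational solution, optimal to within an additive error of 1, of the SDP
$$
\min\Big\{\mathrm{Tr}(G^{-1}Y):\ \sum_{\ell\in\mathcal I_i}Y_{\ell\ell}\ge1\ \ (i\in\mathcal S),\ \ Y\succeq0\Big\}. \tag{17}
$$
4. Draw independent centered Gaussian vectors $y_1,y_2,y_3$ over $\mathbb F$ with covariance $Y$, in sufficiently accurate rational approximation. For each long $\ell$, draw $c_\ell$ independently and uniformly from $\{1,\dots,8M\}$.
5. Define four rational functions of a matrix $W$:
$$
\xi_a(W):=WH_{\rm s}G^{-1}y_a\quad(a=1,2,3),\qquad\xi_4(W):=\sum_{\ell\ \rm long}c_\ell\,\frac{Wh_\ell}{\mathrm{Re}(h_\ell^HWh_\ell)} .
$$

If no index is short, we take $\xi_1=\xi_2=\xi_3=0$. The SDP (17) is strictly feasible and has explicitly bounded level sets, so Step 3 takes polynomial time [11].

The procedure never sees $W$. It produces formulas that work when the correct $W$ is substituted into them.

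**Lemma 6** *Let $W\succeq0$ be a limit of matrices $W(\lambda)$. Suppose that some $z^*\in\mathcal E(W)$ satisfies $z^{*H}H_iz^*\ge1$ for all $i$. Then for some listed $\hat\Gamma$ the following holds with probability at least $1/2$: the denominators in $\xi_4(W)$ are positive, the vectors $\xi_a:=\xi_a(W)$ lie in $7\mathcal E(W)$, and*

$$
\sum_{i=1}^m\sigma_i^{-\beta}\le10\cdot4^\beta m,\qquad\text{where }\ \sigma_i:=\max_a(\xi_a^HH_i\xi_a)^{1/2}. \tag{18}
$$

**Proof.** Let $\Gamma:=H^HWH$. Choose $\lambda$ such that $H^HW(\lambda)H$ is entrywise within $\tau$ of $\Gamma$, and take $\hat\Gamma=\hat\Gamma(\lambda)$. Then $\Gamma_{\ell\ell}\ge4M^4$ for long $\ell$, and $\Gamma_{\ell\ell}\le4M^4+2\tau$ for short $\ell$.

We treat the long indices first. Since $Wh_\ell/\Gamma_{\ell\ell}\in\Gamma_{\ell\ell}^{-1/2}\mathcal E(W)$, we have $\xi_4\in4\mathcal E(W)$. For long $\ell$, the number $h_\ell^H\xi_4$ is $c_\ell$ plus a term independent of $c_\ell$. So it has modulus less than $1/2$ with probability at most $1/(8M)$. Except with probability $1/8$, therefore, $\sigma_i\ge1/2$ for all $i\notin\mathcal S$.

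Next let $\Gamma_{\rm s}:=H_{\rm s}^HWH_{\rm s}$. As $\Gamma_{\rm s}\succeq0$, its entries have modulus at most $4M^4+2\tau$. So no clipping occurs in the short submatrix of $\hat\Gamma$, and that submatrix is entrywise within $3\tau$ of $\Gamma_{\rm s}$. Hence $\Delta:=G-\Gamma_{\rm s}$ satisfies

$$
M\tau I\preceq\Delta\preceq7M\tau I .
$$

In particular, $\hat\Gamma$ is not discarded. The vector $y^*:=H_{\rm s}^Hz^*$ satisfies $y^*y^{*H}\preceq\Gamma_{\rm s}\preceq G$. So $y^*y^{*H}$ is feasible for (17) with value at most 1, and $\mathrm{Tr}(G^{-1}Y)\le2$.

For $i\in\mathcal S$, put $s_i^2:=\sum_{a\le3}\sum_{\ell\in\mathcal I_i}|y_{a\ell}|^2$. For exact samples, $s_i^2$ is distributed as $\sum_j\pi_j\chi_j$. Here $\pi_j\ge0$, $\sum_j\pi_j\ge1$, and each $\chi_j$ is the squared norm of a standard Gaussian vector in $\mathbb F^3$. The mean $E\chi_j^{-\beta/2}$ equals $\sqrt{2/\pi}$ over $\mathbb R$ and $1/2$ over $\mathbb C$. By convexity, $Es_i^{-\beta}\le1$.

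Markov's inequality now shows that, with probability at least $3/4$, exact samples satisfy $\sum_ay_a^HG^{-1}y_a\le48$ and $\sum_{i\in\mathcal S}s_i^{-\beta}\le8m$. On this event every $s_i\ge1/(8m)$, and we also have $\|G^{-1}\|\le10^6M^2$. So sampling errors of sufficiently small inverse polynomial size preserve the weaker bounds

$$
\sum_{a\le3}y_a^HG^{-1}y_a\le49,\qquad\sum_{i\in\mathcal S}s_i^{-\beta}\le9m. \tag{19}
$$

We allow a further failure probability of $1/8$ for the rational sampler to achieve this accuracy. The total failure probability is then at most $1/2$.

Assume (19). For $a\le3$,

$$
\|W^{1/2}H_{\rm s}G^{-1}y_a\|^2=y_a^HG^{-1}\Gamma_{\rm s}G^{-1}y_a\le y_a^HG^{-1}y_a\le49,
$$

so $\xi_a\in7\mathcal E(W)$. Also $H_{\rm s}^H\xi_a=y_a-\Delta G^{-1}y_a$. Since $\Delta^2\preceq7M\tau\Delta\preceq7M\tau G$,

$$
\sum_{a\le3}\|\Delta G^{-1}y_a\|^2\le343M\tau\le(18m)^{-2}\le s_i^2/4\qquad\forall\,i\in\mathcal S .
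$$

It follows that $\sigma_i\ge s_i/(2\sqrt3)\ge s_i/4$ for $i\in\mathcal S$. Together with (19) and the bound for $i\notin\mathcal S$, this gives (18). ■

We first apply Lemma 6 to a system in which the indefinite constraints have arbitrary right-hand sides.

**Theorem 2** *There are an absolute constant $C$ and a randomized algorithm with running time $L^{\mathrm{poly}(k)}$ that does the following, over either field. Its input consists of rational data $h_\ell,A_j$ as in* (1) *and rational numbers $b_1,\dots,b_k$. Suppose that some $z^*$ satisfies*

$$
z^{*H}A_jz^*>b_j\quad(j=1,\dots,k),\qquad z^{*H}H_iz^*\ge1\quad(i=1,\dots,m).
$$

*Then, with probability at least $1/2$, the algorithm returns a rational $z$ such that*

$$
z^HA_jz>b_j\quad(j=1,\dots,k),\qquad z^HH_iz>\frac1{C(k+1)^{17}m^{2/\beta}}\quad(i=1,\dots,m). \tag{20}
$$

*It never returns a vector that violates* (20).

**Proof.** Put $K:=k+2$ and $A_{k+1}=A_{k+2}:=I$. Let $\delta:=m^{-1/\beta}/(300\Lambda)$, and note that $\delta^2$ is rational. For each listed $\hat\Gamma$, run the randomization procedure and form

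$$
z(\lambda,x,x'):=U(\lambda)x+\sum_{a=1}^4x_a'\,\xi_a(W(\lambda)).
$$

Search for a rational solution $(\lambda,x,x')$ of

$$
\mathrm{Re}(h_\ell^HW(\lambda)h_\ell)>0\ \ (\ell\text{ long}),\qquad z^HA_jz>b_j\ \ (j\le k),\qquad z^HH_iz>\delta^2/2\ \ (i\le m), \tag{21}
$$

and return $z$ if one is found. After the positive denominators are cleared, (21) is a system of strict polynomial inequalities in $K^{O(1)}$ real variables. Its degrees and bit lengths are $L^{\mathrm{poly}(K)}$, which gives the stated running time. Since $\Lambda^2=O((k+1)^{17})$, every returned vector satisfies (20) for a suitable $C$.

It remains to show that (21) is solvable for some $\hat\Gamma$ with probability at least $1/2$. Let $(U,W)$ be given by Theorem 1 for $z^*$, and suppose that the event of Lemma 6 occurs. Let $\nu$ be the measure of Theorem 1(b) for the vectors $\xi_a/7$.

For each $i$, choose $a$ attaining $\sigma_i$, and put $h:=H_i\xi_a/\sigma_i$. Then $h^H\xi_a=\sigma_i$, and $|h^Hz|^2\le z^HH_iz$ for all $z$ by the Cauchy–Schwarz inequality. By (11) and (18),

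$$
\nu\Big(\min_iz^HH_iz<\delta^2\Big)\le\sum_i\Big(\frac{7\Lambda\delta}{\sigma_i}\Big)^\beta\le10\Big(\frac{28}{300}\Big)^\beta<1 .
$$

Hence some vector $z=Ux+\sum_ax_a'\xi_a(W)$ satisfies $Q(z)=Q(z^*)$ and $z^HH_iz\ge\delta^2$ for all $i$. Keep $x$ and $x'$ fixed, and choose $\lambda$ with $(U(\lambda),W(\lambda))$ sufficiently close to $(U,W)$. By continuity, all the strict inequalities in (21) hold. ■

Problem (1) needs no assumption of strict feasibility, because scaling supplies the necessary slack.

**Theorem 3** *There are an absolute constant $C$ and a randomized algorithm with running time $L^{\mathrm{poly}(k)}$ that does the following. Given a feasible instance of* (1) *with rational data, it returns with probability at least $1/2$ a feasible rational vector $z$ such that*

$$
\|z\|^2\le\begin{cases}C(k+1)^{17}\,m^2\,v_{\rm qp},&\mathbb F=\mathbb R,\\[2pt] C(k+1)^{17}\,m\,v_{\rm qp},&\mathbb F=\mathbb C.\end{cases}
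$$

*It never returns an infeasible vector.*

**Proof.** Let $\gamma$ be the lower bound on $z^HH_iz$ in (20), with $k+1$ in place of $k$. We may assume that $\gamma\le1/2$. Put $s:=\lceil\gamma^{-1/2}\rceil$. If $z^HA_jz>1/2$ for all $j$ and $z^HH_iz>\gamma$ for all $i$, then $sz$ is feasible for (1). Each call to Theorem 2 below is made twice, so that it fails with probability at most $1/4$ when its hypothesis holds.

First apply Theorem 2 with all $b_j=1/2$. If this succeeds, it yields a feasible point of bit length $L^{\mathrm{poly}(k)}$, whose value $\bar v$ bounds $v_{\rm qp}$ from above. We also have $v_{\rm qp}\ge1/\mathrm{Tr}\,H_1$.

For each of the $L^{\mathrm{poly}(k)}$ integer powers $t$ of 2 in $[1/\mathrm{Tr}\,H_1,\,2\bar v]$, apply Theorem 2 again with the additional constraint $-\|z\|^2>-t$. Return the shortest of the feasible vectors $sz$ so obtained.

One of these powers lies in $(v_{\rm qp},2v_{\rm qp}]$. For this $t$, an optimal solution of (1) satisfies the hypothesis of Theorem 2. With probability at least $1/2$, both the first call and this call succeed, and then

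$$
\|sz\|^2<2s^2v_{\rm qp}\le8v_{\rm qp}/\gamma .
$$

This is the asserted bound. ■

Independent repetition reduces the failure probability geometrically.

## 6 Discussion

The orders $m^2$ and $m$, obtained in [14] without indefinite constraints and in [12] with one, are achievable in polynomial time with any fixed number of them. In particular, the advantage of the complex field survives. Our bounds compare the output with $v_{\rm qp}$. The example in Section 1 shows that no such comparison with the value of the standard relaxation is possible.

The proof of Theorem 2 uses the indefinite constraints only through the identity $Q(z)=Q(z^*)$. They may therefore be replaced by any explicitly given system of strict polynomial inequalities in $z^HA_1z,\dots,z^HA_kz$, with degrees counted in the input size. For example, Theorem 3 holds for any number of indefinite constraints whose matrices span a space of dimension $k$.

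Theorem 2 does require strict inequalities. An equation $z^HA_jz=b_j$, which may have no rational solution, can be imposed to within $\epsilon$ by two such inequalities. For fixed $k$ the running time is then polynomial in $L$ and $\log(1/\epsilon)$.

The algorithm is not meant for practical use, as the exponent of its running time is a large polynomial in $k$. Proposition 1 shows that the dependence of the exponent on $k$ cannot be removed unless W[1] has randomized fixed-parameter algorithms. We have not tried to optimize the exponent, or the power 17. We leave open whether time $L^{O(k)}$ suffices, and whether the ratio can be made independent of $k$.
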